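# Tight Cluster Bounds for Correlated Agreement with Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

The Correlated Agreement (CA) mechanism can be applied to heterogeneous agents by clustering them and using one scoring matrix per pair of clusters [Agarwal et al. 2020]. We determine how many clusters this approach needs in the worst case, when peers are drawn uniformly and the designer knows the signal distribution. We require that no agent gains more than $\varepsilon$ from coordinated misreports and that no truthful agent loses more than $\eta\geqslant\varepsilon$ relative to CA without clustering. In the Dawid-Skene model with a fixed number $n\geqslant3$ of signals and of latent values, the answer is $\Theta((\varepsilon+\eta^2)^{-n(n-2)/2})$. At $\varepsilon=\eta$, the exponent is less than half of what the existing analysis requires, and at $\varepsilon=0$ the bound remains finite. For arbitrary populations with $n\geqslant3$ signals and small $\eta$, the answer is $\exp\Theta(n^2\ln n/\eta^2+n\ln^2n/\varepsilon^2)$. The lower bounds hold for every clustering and all scoring matrices with entries in $[0,1]$. The upper bounds are existence results.

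Additional Key Words and Phrases: Peer prediction, clustering, lower bounds, polynomial partitioning

## 1 INTRODUCTION

A peer prediction mechanism pays for reports that it cannot check, such as grades or ratings, by scoring them against other reports on the same task. The right way to score a pair of reports depends on who made them. A "B" from a harsh grader may be good evidence for an "A" from a lenient grader, and poor evidence for an "A" from another harsh grader.

Agarwal et al. [2020] handle such differences by clustering. Their mechanism, CAHU, applies the CA mechanism of Shnayder et al. [2016] with one scoring matrix for each pair of clusters. They bound its incentive error by the *accuracy* of the clustering, which is the largest distance between the correlation matrix of two agents and that of their clusters. They assume that an accurate clustering exists, and they evaluate the incentive error on eight datasets. As they point out, more data reduces the error due to learning, but only more clusters can reduce the error of the best clustering.

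This leaves open how well a given number of clusters can do. Accuracy may be the wrong goal, since CA uses only the signs of correlations. It is also unclear whether other scoring matrices could remove the incentive error, and whether clustering is of any use when no accurate clustering exists.

**Our contributions:** We answer these questions with matching upper and lower bounds. A mechanism that pays nothing cannot be manipulated, so we track two quantities. An agent's *gain* is the most that coordinated misreports can add to her truthful payment. Her *loss* is the amount by which her truthful payment falls short of her payment under CA without clustering. The loss is the quantity that Agarwal et al. measure in their experiments. Table 1 summarizes the results.

*Table 1. Worst-Case Number of Clusters for $\ell$ Agents and $n\geqslant3$ Signals*

| Requirement | Dawid-Skene, $n$ latent values | No assumption |
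|---|---|---|
| $\varepsilon$-accurate clustering | $\Theta(\varepsilon^{-(n-1)^2})$ | $\Theta(\ell)$ |
| Gain and loss at most $\varepsilon$ | $\Theta(\varepsilon^{-n(n-2)/2})$ | $\exp\Theta\big(\frac{n^2\ln n}{\varepsilon^2}\big)$ |
| Gain $0$, loss at most $\eta$ | $\Theta(\eta^{-n(n-2)})$ | Unbounded in $\ell$ |
| Gain at most $\varepsilon$, loss at most $\eta$ | $\Theta((\varepsilon+\eta^2)^{-n(n-2)/2})$ | $\exp\Theta\big(\frac{n^2\ln n}{\eta^2}+\frac{n\ln^2n}{\varepsilon^2}\big)$ |

*Here $\varepsilon\leqslant\eta$ are below a small constant, and $\ell$ may be arbitrarily large. The implied constants depend on $n$ in the Dawid-Skene column and are absolute in the last column.*

In the Dawid-Skene model, CAHU needs far fewer clusters than accuracy would demand. With four signals, the count falls from $\varepsilon^{-9}$ to $\varepsilon^{-4}$, and no scoring matrices improve on this rate. Our guarantee is multiplicative for every agent, and it needs no rank or separation condition. A variant of CAHU has gain exactly zero, at the price of squaring the number of clusters. For $n\geqslant3$ this price is necessary, while for binary signals exactness is free.

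Without a model, a number of clusters independent of $\ell$ still gives any positive gain and loss, even when accuracy requires $\Omega(\ell)$ clusters. This number is necessarily exponential in the tolerances.

All results concern the scoring-matrix framework of Agarwal et al., with uniformly drawn peers. Our upper bounds give the designer the signal distribution, and we make no claim about learning or computing the clusterings efficiently. Our lower bounds hold in spite of this knowledge, so they apply to whatever clusters and matrices a learning algorithm outputs.

### 1.1 Related Work

Peer prediction originates with Miller et al. [2005]. The multi-task framework that we use is due to Dasgupta and Ghosh [2013] and Shnayder et al. [2016]. The closest work is that of Agarwal et al. [2020]. We know of no later improvement to their bound on the clustering error, and of no earlier lower bound on the number of clusters. Imamura et al. [2018] study clusters of Dawid-Skene workers for label aggregation, without incentives.

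Another line of work computes payments from many tasks shared by the same two agents [Kong and Schoenebeck 2019; Schoenebeck and Yu 2021]. The determinant mechanism of Kong [2024] needs no clusters and uses $2n$ shared tasks, although its expected payment is zero when the joint signal distribution is singular. Aznag et al. [2026] and Kong [2026] prove sharp bounds on the number of tasks needed for exact truthfulness. Those mechanisms lie outside our framework, where each score uses one shared task.

Our Dawid-Skene upper bound rests on a regularity lemma for signs of inner products. Fox et al. [2016] prove a polynomial regularity lemma for semialgebraic graphs. Tidor and Yu [2024] obtain the optimal count of $O(\delta^{-d})$ parts in dimension $d$, where $\delta$ is the overall fraction of irregular pairs; see also Rubin [2024]. We need a guarantee for every agent, weighted by her payments. An unweighted bound for each part appears in a proof of Fox et al. [2015], with more parts. To keep the optimal count, we combine Guth's [2015] form of polynomial partitioning [Guth and Katz 2015] with the product-space counting that Tidor and Yu adapt from Bukh and Vasileuski [2024]. The halving of the exponent parallels the approximation of convex bodies [Dudley 1974]. Matoušek [1996] uses parts that are both small and rarely crossed to approximate zonoids.

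For arbitrary populations, a cluster label is a short sketch of an agent. Alon and Klartag [2017] and Liberty et al. [2016] prove tight bounds for related sketching problems. Our packing argument is in the spirit of Benedek and Itai [1991], and our entropy argument is of a kind that is standard in one-way communication. These methods do not by themselves show that a scoring error can be exploited through misreports, which is what the lower bound on the gain requires.

## 2 MODEL

There is a set of agents $P=[\ell]$, with $\ell\geqslant2$. On each task, agent $p$ observes a signal $X_p\in[n]$. A *population* is a joint distribution of $(X_p)_{p\in P}$, and tasks are independent draws from it. The *Delta matrix* of $p$ and $q$ is

$$\Delta_{p,q}(i,j)=\Pr(X_p=i,X_q=j)-\Pr(X_p=i)\Pr(X_q=j).$$

Its rows and columns sum to zero. We write $\|\cdot\|_1$ for the entrywise norm and $\langle\cdot,\cdot\rangle$ for the standard inner product of vectors or matrices.

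### 2.1 Expected Payments

A *$K$-cluster mechanism* consists of a partition of $P$ into at most $K$ clusters and a scoring matrix in $[0,1]^{n\times n}$ for each ordered pair of clusters. Let $G(p)$ be the cluster of $p$, and let $S_{p,q}$ be the matrix of $(G(p),G(q))$. Agent $p$ is matched with a uniformly random peer $q$. She receives the score of their reports on a shared task, minus the score of their reports on two different tasks.

A strategy $F^p$ reports $a$ on signal $i$ with probability $F^p_{ia}$. Under a strategy profile $F$, the expected payment is

$$u_p(F)=\frac1{\ell-1}\sum_{q\ne p}\ \sum_{i,j}\Delta_{p,q}(i,j)\sum_{a,b}F^p_{ia}F^q_{jb}S_{p,q}(a,b).\tag{1}$$

The innermost sum lies in $[0,1]$, so the term of peer $q$ has absolute value at most $\frac12\|\Delta_{p,q}\|_1\leqslant1$. Truthful reports attain $\frac12\|\Delta_{p,q}\|_1$ when $S_{p,q}=\mathrm{Sign}(\Delta_{p,q})$, where Sign replaces positive entries by $1$ and all others by $0$. Thus CA without clustering pays

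$$u_p^*=\frac1{\ell-1}\sum_{q\ne p}\tfrac12\|\Delta_{p,q}\|_1 .$$

CAHU uses $S_{p,q}=\mathrm{Sign}(\Delta_{G(p),G(q)})$. Here $\Delta_{G,G'}$ is the average of $\Delta_{p,q}$ over distinct agents $p\in G$ and $q\in G'$.

### 2.2 Informed Truthfulness

Let $\mathbb I$ be the truthful profile, and define

$$\mathrm{gain}_p=\max_Fu_p(F)-u_p(\mathbb I),\qquad \mathrm{loss}_p=u_p^*-u_p(\mathbb I).$$

*Definition 2.1.* A mechanism is *$(\varepsilon,\eta)$-faithful* if $\mathrm{gain}_p\leqslant\varepsilon$ and $\mathrm{loss}_p\leqslant\eta$ for every agent $p$.

Since $0\leqslant\mathrm{gain}_p\leqslant\mathrm{loss}_p$, we may assume $\varepsilon\leqslant\eta$. A strategy that ignores the signal earns zero in Equation (1). Hence a mechanism is *$\varepsilon$-informed truthful*, in the sense of Agarwal et al. [2020, Definition 2.2], exactly when $\mathrm{gain}_p\leqslant\varepsilon$ and $\mathrm{loss}_p<u_p^*$ for all $p$. As in that definition, the maximum ranges over all profiles, including those in which the peers misreport to help $p$.

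### 2.3 Latent Types and Agent Clustering

In the model of Dawid and Skene [1979], each task has a latent value in $[r]$, drawn from a prior $\pi$. Given the value $k$, signals are independent, and agent $p$ observes $i$ with probability $C^p_{ki}$. Agarwal et al. take $r=n$, and we allow a general $r$. Put $m=r-1$. In Sections 2 and 3, implied constants depend only on $n$ and $r$.

**Lemma 2.2.** *Every Dawid-Skene population has vectors $x_{p,i}\in\mathbb R^m$ of length at most $1$ such that*

$$\textstyle\sum_ix_{p,i}=0\quad\text{and}\quad\Delta_{p,q}(i,j)=\langle x_{p,i},x_{q,j}\rangle\ \text{ for }p\ne q.\tag{2}$$

*Conversely, any vectors of length at most $1/(n\sqrt m)$ with $\sum_ix_{p,i}=0$ arise in this way.*

*Proof.* We have $\Delta_{p,q}=(C^p)^\top\Sigma C^q$, where $\Sigma=\mathrm{diag}(\pi)-\pi\pi^\top$. This matrix is positive semidefinite and annihilates the all-ones vector. Write $\Sigma=\Lambda^\top\Lambda$ with $\Lambda\in\mathbb R^{m\times r}$, and let $x_{p,i}$ be column $i$ of $\Lambda C^p$. Its squared length is the variance of a variable with values in $[0,1]$.

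For the converse, let $\zeta_1,\dots,\zeta_r\in\mathbb R^m$ be the vertices of a centered regular simplex, each of length $\sqrt m$. Then $\frac1r\sum_k\zeta_k\zeta_k^\top=I$. Take $\pi$ uniform and $C^p_{ki}=1/n+\langle x_{p,i},\zeta_k\rangle$. □

We may therefore specify a population by any vectors of length $O(1)$ that sum to zero for each agent. Rescaling them changes all payments by a constant factor, which we suppress.

A clustering is *$\varepsilon$-accurate* if $\|\Delta_{p,q}-\Delta_{G(p),G(q)}\|_1\leqslant\varepsilon$ for all $p\ne q$. The proof of Theorem 3.5 of Agarwal et al. shows that CAHU is then $(\varepsilon,\varepsilon)$-faithful. The next result gives the cost of this hypothesis.

**Proposition 2.3.** *Let $0<\varepsilon<1/2$. In the worst case, an $\varepsilon$-accurate clustering needs $\Theta(\varepsilon^{-(n-1)(r-1)})$ clusters in the Dawid-Skene model, and at least $\lfloor\ell/2\rfloor$ clusters without it.*

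*Proof.* For the upper bound, round $(x_{p,1},\dots,x_{p,n-1})$ to a grid whose spacing is a small multiple of $\varepsilon$.

For the lower bounds, note that agents $q,q'$ in one cluster satisfy $\|\Delta_{p,q}-\Delta_{p,q'}\|_1\leqslant2\varepsilon$ for every other $p$. For each standard basis vector $e_a$, take an agent with vectors $(e_a,-e_a,0,\dots,0)$. Add agents whose first $n-1$ vectors run over a grid in the unit cube, with spacing a large multiple of $\varepsilon$. No two grid agents can share a cluster.

Without the model, form $\lfloor\ell/2\rfloor$ pairs of agents, and let each pair observe its own fair coin. If $p$ is the partner of $q$, and $q'$ is in another pair, then $\|\Delta_{p,q}-\Delta_{p,q'}\|_1=1$. □

*Example 2.4.* Let $n=r=2$. Each agent is described by a scalar $x_p$, and

$$\Delta_{p,q}=x_px_q\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

Accuracy may require $\Omega(1/\varepsilon)$ clusters. Yet CAHU has zero loss with the two clusters $\{p:x_p>0\}$ and $\{p:x_p\leqslant0\}$.

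Whenever $r=2$, clustering by the signs of the $x_{p,i}$ gives zero loss in the same way. So we assume $r\geqslant3$ from now on.

Let $K_{n,r}(\varepsilon,\eta)$ be the least $K$ such that every Dawid-Skene population, of any size, has an $(\varepsilon,\eta)$-faithful $K$-cluster mechanism. Let $K_n(\varepsilon,\eta)$ be the same quantity for arbitrary populations.

## 3 CLUSTERING UNDER THE DAWID-SKENE MODEL

In this section we determine $K_{n,r}$ for $n\geqslant2$ and $r\geqslant3$. The relevant dimension is the number of parameters that describe the directions of an agent's vectors:

$$d=\begin{cases}n(r-2)&\text{if }n\geqslant r,\\(n-1)(r-1)-1&\text{if }n<r.\end{cases}$$

Call an entry $(i,j)$ *mixed* for a pair of clusters $(G,G')$ if $\Delta_{p,q}(i,j)$ takes both a positive and a negative value over distinct $p\in G$ and $q\in G'$. Call the pair of clusters mixed if it has a mixed entry. Besides CAHU, we consider *cautious CAHU*, which sets

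$$S_{p,q}=\begin{cases}0&\text{if }(G(p),G(q))\text{ is mixed},\\ \mathrm{Sign}(\Delta_{G(p),G(q)})&\text{otherwise.}\end{cases}$$

**Theorem 3.1.** *For every Dawid-Skene population and every integer $D\geqslant1$, there is a clustering with $O(D^d)$ clusters such that the following hold for every agent $p$.*

1. *Under CAHU, $\mathrm{gain}_p\leqslant\mathrm{loss}_p=O(u_p^*/D^2)$.*
2. *Under cautious CAHU, $\mathrm{gain}_p=0$ and $\mathrm{loss}_p=O(u_p^*/D)$. If $n=2$, then $\mathrm{loss}_p=O(u_p^*/D^2)$.*

In particular, if every $u_p^*$ is positive and $D$ exceeds a constant, then cautious CAHU is exactly informed truthful.

### 3.1 Analysis of the Two Mechanisms

We begin with the idea. Each agent corresponds to a point in $\mathbb R^d$, and we cut this space with a polynomial of degree $O(D)$. We arrange that, for every agent, the peers in mixed pairs carry an $O(1/D)$ share of a suitable weight. We also arrange that directions vary by $O(1/D)$ within a cluster. A mixed entry is then small, because it changes sign under a small change of directions. CAHU loses only the mixed entries and benefits from both factors. Cautious CAHU loses the whole matrix and benefits from one.

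A *cell* of a nonzero real polynomial is a connected component of the complement of its zero set. We use two published results.

**Lemma 3.2** (Solymosi and Tao [2012, Theorem A.2]). *A nonzero polynomial on $\mathbb R^N$ of degree at most $E$, where $E\geqslant1$, has $O(E^N)$ cells. The zero set of another nonzero polynomial $f$ meets $O(E^{N-1})$ of them. The constants depend only on $N$ and $\deg f$.*

**Lemma 3.3** (Guth [2015, Theorem 1.2]). *Let $\mathcal X=\prod_{j=1}^s\mathbb S^{2^{j-1}}$ be a product of spheres. For each nonempty $V\subseteq[s]$, let $f_V:\mathcal X\to\mathbb R$ be continuous, odd in each argument $j\in V$, and even in the other arguments. Then the functions $f_V$ have a common zero.*

Guth uses this to partition varieties. We need to partition arbitrary weighted sets, so we repeat his argument in that generality.

**Lemma 3.4.** *There is a constant $c_d$ with the following property. Let $D\geqslant1$, and let finitely many sets $W_k\subseteq\mathbb R^d$ have weights $\lambda_k\geqslant0$. Suppose that every nonzero polynomial $Q$ of degree at most $c_dD$ satisfies*

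$$\sum_k\lambda_k\cdot\#\{\text{cells of }Q\text{ that meet }W_k\}\leqslant M.$$

*Then for some such $Q$, each cell meets sets of total weight at most $M/D^d$.*

*Proof.* Choose $s\geqslant1$ with $D^d\leqslant2^s\leqslant2D^d$. Identify $\mathbb S^{2^{j-1}}$ with the unit sphere of a space of polynomials of dimension $2^{j-1}+1$ and degree $O(2^{j/d})$. For $\mathbf Q=(Q_1,\dots,Q_s)\in\mathcal X$, the product $\prod_jQ_j$ has degree at most $c_dD$ for a suitable $c_d$. Each of its cells lies in exactly one of the regions

$$O_\xi(\mathbf Q)=\{\theta:\xi_jQ_j(\theta)>0\text{ for all }j\},\qquad\xi\in\{\pm1\}^s.$$

For a positive integer $\nu$, define

$$J^\nu_\xi(\mathbf Q)=\sum_k\lambda_k\sup_{\theta\in W_k,\ \|\theta\|_2\leqslant\nu}\min\Big\{1,\ \nu\big(\min_j\xi_jQ_j(\theta)\big)^+\Big\},$$

where an empty supremum is zero. This function is continuous in $\mathbf Q$. The $k$th supremum vanishes unless $W_k$ meets $O_\xi(\mathbf Q)$, so $\sum_\xi J^\nu_\xi\leqslant M$.

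Negating $Q_j$ has the same effect as negating $\xi_j$. Hence Lemma 3.3 applies to $f_V=\sum_\xi(\prod_{j\in V}\xi_j)J^\nu_\xi$. At a common zero $\mathbf Q^\nu$, all nonconstant Fourier coefficients of $\xi\mapsto J^\nu_\xi$ vanish. So $J^\nu_\xi(\mathbf Q^\nu)\leqslant M/2^s$ for every $\xi$.

Pass to a subsequence along which $\mathbf Q^\nu\to\mathbf Q$. If $W_k$ meets $O_\xi(\mathbf Q)$, then the $k$th supremum in $J^\nu_\xi(\mathbf Q^\nu)$ equals $1$ for all large $\nu$. Thus $Q=\prod_jQ_j$ has the required property. □

The next lemma is the regularity statement behind Theorem 3.1.

**Lemma 3.5.** *Let the Delta matrices satisfy Equation (2), and put $U_p=\sum_{q\ne p}\|\Delta_{p,q}\|_1$. For every integer $D\geqslant1$, there is a clustering with $O(D^d)$ clusters such that, for every $p$,*

$$\sum_{q\ne p:\ (G(p),G(q))\text{ mixed}}\|\Delta_{p,q}\|_1=O(U_p/D),\tag{3}$$

$$\sum_{q\ne p}\ \sum_{(i,j)\text{ mixed for }(G(p),G(q))}|\Delta_{p,q}(i,j)|=O(U_p/D^2).\tag{4}$$

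*Proof.* If $\ell\leqslant m$, use singleton clusters. Otherwise we proceed in five steps.

*Step 1: General position.* If $n\geqslant r$, we will not use the relation $\sum_ix_{p,i}=0$, and we regard all the vectors as free. If $n<r$, we regard those with $i<n$ as free.

It suffices to treat the case in which the coordinates of the free vectors are algebraically independent over $\mathbb Q$. Indeed, any configuration is the limit of a sequence of such configurations. There are finitely many clusterings, so one clustering works along a subsequence. An entry that is mixed in the limit is eventually mixed along this subsequence. Hence (3) and (4) pass to the limit.

*Step 2: Weights.* The vectors span $\mathbb R^m$, so $N(x)=\sum_{q,j}|\langle x,x_{q,j}\rangle|$ is a norm. By Auerbach's lemma, there is a basis $b_1,\dots,b_m$ with $N(b_a)=1$ in which every coordinate of any $x$ has absolute value at most $N(x)$. Let $y_{p,i}$ be the coordinate vector of $x_{p,i}$ in this basis, and let $v_{p,i}=(\langle b_a,x_{p,i}\rangle)_{a\in[m]}$. Define

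$$\alpha_p=\max_i\|y_{p,i}\|_\infty,\qquad\beta_p=\max_i\|v_{p,i}\|_\infty.$$

Then $\langle x_{p,i},x_{q,j}\rangle=\langle y_{p,i},v_{q,j}\rangle$, and

$$|\langle x_{p,i},x_{q,j}\rangle|\leqslant m\alpha_p\beta_q,\qquad\sum_q\beta_q\leqslant\sum_aN(b_a)=m.\tag{5}$$

We call $\beta_q$ the weight of $q$. Moreover, $\alpha_p\leqslant\max_iN(x_{p,i})\leqslant U_p+nm\,\alpha_p\beta_p$. Call $p$ *heavy* if $\beta_p>1/(2nm)$. There are at most $2nm^2$ heavy agents, and every other agent has $\alpha_p\leqslant2U_p$.

*Step 3: Coordinates.* We write $x_{p,i}=w_{p,i}\,\phi_i(\theta_p)$, where $w_{p,i}\ne0$ is a scalar, $\theta_p\in\mathbb R^d$, and $\phi_i:\mathbb R^d\to\mathbb R^m$ is an affine map that does not depend on $p$.

- If $n\geqslant r$, let $w_{p,i}$ be the first coordinate of $x_{p,i}$. Let $\theta_p$ list the other $n(m-1)$ coordinates of the vectors $x_{p,i}/w_{p,i}$.
- If $n<r$, let every $w_{p,i}$ be the first coordinate of $x_{p,1}$. Let $\theta_p$ list the other $(n-1)m-1$ coordinates of $(x_{p,1},\dots,x_{p,n-1})/w_{p,1}$, and put $\phi_n=-\sum_{i<n}\phi_i$.

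In both cases, the image of each $\phi_i$ spans $\mathbb R^m$. Define the polynomial

$$f(\theta,\theta')=\prod_{i,j}\langle\phi_i(\theta),\phi_j(\theta')\rangle,$$

which has degree at most $2n^2$. By Step 1, $f(\theta_p,\theta_q)\ne0$ for all $p$ and $q$.

The coordinates of the points $\theta_p$ are also algebraically independent. So for any $\binom{E+d}{d}$ of these points, the matrix of values of the monomials of degree at most $E$ is nonsingular. Hence a nonzero polynomial of degree $O(D)$ vanishes at only $O(D^d)$ of the points.

*Step 4: Three polynomials of degree $O(D)$.* First apply Lemma 3.4 to the sets $\{\theta_q\}$ with weights $\beta_q$. This gives a polynomial $Q_1$ whose cells each contain weight at most $m/D^d$. A *block* is either a cell of $Q_1$ or a singleton $\{\theta_q\}$ with $Q_1(\theta_q)=0$. Let $B(q)$ be the block that contains $\theta_q$, and let $\beta(B)$ be the total weight in block $B$.

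Next, give the weight $\beta(B)$ to the set

$$W_B=\{\theta:f(\theta,\theta')=0\text{ for some }\theta'\in B\}.$$

We check the hypothesis of Lemma 3.4 for these sets. Let $Q$ be any nonzero polynomial of degree at most $c_dD$. For cells $A$ of $Q$ and $B$ of $Q_1$, the products $A\times B$ are the cells of $Q(\theta)Q_1(\theta')$ in $\mathbb R^{2d}$. The cell $A$ meets $W_B$ exactly when $f$ has a zero in $A\times B$. By Lemma 3.2, there are $O(D^{2d-1})$ such pairs, and each has $\beta(B)\leqslant m/D^d$. For a singleton block, $W_B$ is the zero set of $f(\cdot,\theta_q)$ and meets $O(D^{d-1})$ cells. These blocks have total weight at most $m$.

So Lemma 3.4 applies with $M=O(D^{d-1})$ and gives a polynomial $Q_2$. Let $A(p)$ be the cell of $Q_2$ that contains $\theta_p$, or $\{\theta_p\}$ if $Q_2(\theta_p)=0$. For every $p$,

$$\sum_{B:\ f\text{ has a zero in }A(p)\times B}\beta(B)=O(1/D).\tag{6}$$

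If $A(p)$ is a cell, this is the conclusion of Lemma 3.4. Otherwise, it holds because the zero set of $f(\theta_p,\cdot)$ meets $O(D^{d-1})$ cells of $Q_1$ and no singleton block.

Finally, consider the $2n$ affine maps $Y:\mathbb R^d\to\mathbb R^m$ that send $\theta$ to the $y$-coordinates or the $v$-coordinates of some $\phi_i(\theta)$. Let $Q_3$ be the product of the functions

$$Y_a-\tfrac kDY_b,\qquad a,b\in[m],\quad k\in\{-D,\dots,D\},$$

over all these maps, omitting the functions that vanish identically.

Suppose that $\theta_p$ and $\theta_{p'}$ lie in one cell of $Q_3$, and let $b$ maximize $|Y_b(\theta_p)|$. Each displayed function has the same sign at the two points. So $Y_b$ has the same nonzero sign at both, and each ratio $Y_a/Y_b$ lies in $[-1,1]$ at both and differs by at most $1/D$. Write $\hat y=y/\|y\|_\infty$. If $w_{p,i}$ and $w_{p',i}$ have the same sign, it follows that

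$$\|\hat y_{p,i}-\hat y_{p',i}\|_\infty\leqslant1/D,\qquad\|\hat v_{p,i}-\hat v_{p',i}\|_\infty\leqslant1/D.\tag{7}$$

*Step 5: The clustering.* Make a singleton cluster of each heavy agent and of each agent on the zero set of $Q_1Q_2Q_3$. Group the remaining agents $p$ by their cell of $Q_1Q_2Q_3$, by the signs of the $w_{p,i}$, and by the signs of all entries of $\Delta_{p,q}$ for every heavy $q$. This gives $O(D^d)$ clusters. Agents in one cluster have the same $A(\cdot)$ and the same $B(\cdot)$.

The cluster of a heavy agent belongs to no mixed pair, so fix an agent $p$ who is not heavy. If $(G(p),G(q))$ is mixed, then some factor of $f$ changes sign on the connected set $A(p)\times B(q)$, and so $f$ has a zero there. By (6), such peers $q$ have total weight $O(1/D)$. Together with (5) and $\alpha_p\leqslant2U_p$, this proves (3).

Now suppose that $(i,j)$ is mixed for $(G(p),G(q))$. By (7), the quantity $\langle\hat y_{p',i},\hat v_{q',j}\rangle$ varies by at most $2m/D$ over $p'\in G(p)$ and $q'\in G(q)$. It takes both signs, so its absolute value is at most $2m/D$ throughout. Hence $|\Delta_{p,q}(i,j)|\leqslant2m\alpha_p\beta_q/D$. Summing over the same peers as before proves (4). □

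*Proof of Theorem 3.1.* Use the clustering of Lemma 3.5, and note that $U_p=2(\ell-1)u_p^*$. Under any mechanism,

$$\mathrm{loss}_p=\frac1{\ell-1}\sum_{q\ne p}\sum_{i,j}\Big(\Delta_{p,q}(i,j)^+-\Delta_{p,q}(i,j)S_{p,q}(i,j)\Big),$$

and each term is at most $|\Delta_{p,q}(i,j)|$. If an entry is not mixed and $\Delta_{p,q}(i,j)\ne0$, then the cluster average has the same sign as $\Delta_{p,q}(i,j)$. So under CAHU only mixed entries contribute, and (4) proves the first part.

Under cautious CAHU, a peer in a mixed pair contributes zero to Equation (1) under every profile. Every other peer contributes the maximum $\frac12\|\Delta_{p,q}\|_1$ under $\mathbb I$. So the gain is zero, and (3) bounds the loss. If $n=2$, the four entries of $\Delta_{p,q}$ have equal absolute values. The left side of (3) is then at most four times that of (4). □

### 3.2 A Matching Lower Bound

The hard population has many *graders*, whose directions fill a $d$-dimensional family, and some *testers*, who each have two informative signals. Whenever two graders share a cluster, some tester is correlated with them in opposite ways on one signal. The mechanism must then either allow a profitable misreport or reduce the payment on all signals.

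**Theorem 3.6.** *For every $K\geqslant1$, there is a Dawid-Skene population of $O(K)$ agents on which every $(\varepsilon,\eta)$-faithful $K$-cluster mechanism has $\eta=\Omega(K^{-2/d})$. If $n\geqslant3$, it also has $\varepsilon+\eta^2=\Omega(K^{-2/d})$.*

*Proof.* A grader has vectors $x_j=w_j(1,t_j)$, where $t_j\in\mathbb R^{r-2}$. Put $k=\min\{n,r\}-1$. The free parameters are $t_1,\dots,t_{n-1}$ and $w_2,\dots,w_k$, and there are $(n-1)(r-2)+k-1=d$ of them. The other $w_j$ with $j<n$ equal $1$. To make the vectors sum to zero, set

$$w_n=-\sum_{j<n}w_j,\qquad t_n=\frac{\sum_{j<n}w_jt_j}{\sum_{j<n}w_j}.$$

Choose a base point for the parameters as follows. Every free $w_j$ equals $1$. The points $t_1,\dots,t_k\in[0,1]^{r-2}$ are affinely independent, with $t_1=0$ and, if $n\geqslant3$, $t_2=(1,\dots,1)$. For $k<j<n$, let $t_j=0$.

At the base point, $t_n$ is a convex combination of $t_1,\dots,t_k$ with positive weight on $t_1$. So the vectors $\partial t_n/\partial w_j=(t_j-t_n)/(n-1)$, for $2\leqslant j\leqslant k$, are linearly independent. The map from the parameters to $(t_1,\dots,t_n)$ therefore has an injective differential, and it is bi-Lipschitz on a small cube around the base point. Shrink the cube so that each $w_j$ has constant sign, $|w_j|\geqslant1/2$, and $t_j\in[-1,2]^{r-2}$. If $n\geqslant3$, also require every coordinate of $t_2-t_1$ to be at least $1/2$.

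A grid in this cube gives $2K$ graders whose tuples $(t_1,\dots,t_n)$ are pairwise at distance at least $\delta$ in the maximum norm, where $\delta=\Theta(K^{-1/d})$ and $\delta\leqslant1$.

For each $a\in[r-2]$ and each multiple $\tau$ of $\delta/3$ in $[-1,2]$, add a tester with $x_1=-x_2=(-\tau,e_a)$ and all other vectors zero. There are $O(1/\delta)$ testers, so $\ell=O(K)$.

Fix a tester $p=(a,\tau)$ and a grader $q$, and define

$$z_j=w_j\,(t_j(a)-\tau),\qquad\sigma_j=S_{p,q}(1,j)-S_{p,q}(2,j)\in[-1,1].$$

Then $\sum_jz_j=0$, and the truthful term of $q$ in Equation (1) is $\langle z,\sigma\rangle$. Put $R=(\sigma_{\max}-\sigma_{\min})/2\in[0,1]$. Suppose that $q$ reports a maximizer of $\sigma$ when $z_j>0$ and a minimizer otherwise. Her term becomes $R\|z\|_1$, which is an increase of

$$\gamma_q=R\|z\|_1-\langle z,\sigma\rangle=\sum_{j:z_j>0}|z_j|(\sigma_{\max}-\sigma_j)+\sum_{j:z_j<0}|z_j|(\sigma_j-\sigma_{\min}).$$

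Her truthful term falls short of the CA term by

$$\lambda_q=\sum_j(|z_j|-z_j\sigma_j)\geqslant(1-R)\|z\|_1.$$

All graders can make these misreports at once. So $(\ell-1)\,\mathrm{gain}_p\geqslant\sum_q\gamma_q$ and $(\ell-1)\,\mathrm{loss}_p\geqslant\sum_q\lambda_q$, where the sums run over graders and all terms are nonnegative.

Pair up the graders within each cluster. At most $K$ are left over, so there are at least $K/2$ disjoint pairs. For a pair $q,q'$, some coordinate $t_j(a)$ differs by at least $\delta$. Assign the pair to a tester $(a,\tau)$ with $\tau$ in the closed middle third between the two values. For this tester, the two graders have the same $\sigma$, and their values of $z_j$ have opposite signs and absolute value at least $\delta/6$. Therefore

$$\lambda_q+\lambda_{q'}\geqslant\delta/3,\qquad\gamma_q+\gamma_{q'}\geqslant R\delta/3.$$

If $n\geqslant3$, then also $\|z\|_1\geqslant\frac12(|t_1(a)-\tau|+|t_2(a)-\tau|)\geqslant\frac14$. In that case

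$$\gamma_q+\gamma_{q'}+\delta\lambda_q\geqslant R\delta/3+(1-R)\delta/4\geqslant\delta/4.$$

Some tester $p$ is assigned $\Omega(K\delta)$ pairs. For her, $\mathrm{loss}_p=\Omega(\delta^2)$. If $n\geqslant3$, she also has $\mathrm{gain}_p+\delta\,\mathrm{loss}_p=\Omega(\delta^2)$, which forces $\varepsilon=\Omega(\delta^2)$ or $\eta=\Omega(\delta)$. □

**Corollary 3.7.** *Fix $n\geqslant2$ and $r\geqslant3$. For $0\leqslant\varepsilon\leqslant\eta\leqslant1$ with $\eta>0$,*

$$K_{n,r}(\varepsilon,\eta)=\begin{cases}\Theta\big((\varepsilon+\eta^2)^{-d/2}\big)&\text{if }n\geqslant3,\\ \Theta(\eta^{-d/2})&\text{if }n=2.\end{cases}$$

*Proof.* Theorem 3.6 gives the lower bounds. For the upper bounds, apply Theorem 3.1 and recall that $u_p^*\leqslant1$. If $n\geqslant3$ and $\varepsilon\geqslant\eta^2$, use CAHU with $D=\Theta(\varepsilon^{-1/2})$. If $n\geqslant3$ and $\varepsilon<\eta^2$, use cautious CAHU with $D=\Theta(1/\eta)$. If $n=2$, use cautious CAHU with $D=\Theta(\eta^{-1/2})$. □

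**Discussion.** The lower bound does not depend on one unlucky agent. The average tester is assigned $\Omega(K\delta)$ pairs. If we replicate the testers until there are $\Theta(K)$ of them, the same bounds hold for the gain and loss averaged over all agents.

The upper bound tolerates estimation error. Suppose that we build the mechanism from an estimated Dawid-Skene model whose Delta matrices are within $\varepsilon_2$ of the true ones in $\|\cdot\|_1$. Every expected payment, including $u_p^*$, then moves by at most $\varepsilon_2/2$. So the gain and the loss grow by at most $\varepsilon_2$.

## 4 CLUSTERING WITH NO ASSUMPTION

We now allow any joint distribution of signals. All constants in this section are absolute.

**Theorem 4.1.** *There is a constant $\eta_0>0$ such that, for all $n\geqslant3$ and $0<\varepsilon\leqslant\eta\leqslant\eta_0$,*

$$\ln K_n(\varepsilon,\eta)=\Theta\Big(\frac{n^2\ln n}{\eta^2}+\frac{n\ln^2n}{\varepsilon^2}\Big).$$

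*In particular, $K_n(0,\eta)=\infty$ for $\eta\leqslant\eta_0$.*

### 4.1 The Upper Bound

The natural approach is to cluster agents by their signals on a few sampled tasks. This serves most agents well, but a union bound over all agents would make the number of clusters depend on $\ell$. We avoid this by first selecting a bounded number of representatives.

**Lemma 4.2.** *Let $\gamma\in(0,1)$ and $B\geqslant1$, and let $G$ be a clustering with $K_0$ clusters. Suppose that each ordered pair of clusters has a nonempty family of at most $e^B$ matrices in $\{0,1\}^{n\times n}$. Let $\|Z\|_{p,q}$ be the maximum of $|\langle Z,S\rangle|$ over the family of $(G(p),G(q))$.*

*Then $G$ has a refinement with at most $K_0^2\exp(O(B\ln n/\gamma^2))$ clusters, and there are matrices $\hat\Delta_{p,q}$ that depend only on the refined clusters of $p$ and $q$, such that for every $p$,*

$$\frac1\ell\sum_{q\in P}\|\Delta_{p,q}-\hat\Delta_{p,q}\|_{p,q}\leqslant\gamma.$$

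*Proof.* Put $T=\lceil256B/\gamma^2\rceil$. A *questionnaire* $\omega$ consists of $2T$ independent draws $X^1,\dots,X^{2T}$ of the signals of all agents. Define

$$\Delta^\omega_{p,q}(i,j)=\frac1T\sum_{t=1}^T\mathbf 1[X^t_p=i]\big(\mathbf 1[X^t_q=j]-\mathbf 1[X^{T+t}_q=j]\big).$$

For each $S$, the quantity $\langle\Delta^\omega_{p,q},S\rangle$ is an average of $T$ independent variables in $[-1,1]$ with mean $\langle\Delta_{p,q},S\rangle$. This holds also for $p=q$. The maximal inequality for sub-Gaussian variables gives

$$\mathrm E\|\Delta^\omega_{p,q}-\Delta_{p,q}\|_{p,q}\leqslant\sqrt{2(B+\ln2)/T}\leqslant\gamma/8.\tag{8}$$

Within a cluster of $G$, define the distance between $p$ and $p'$ as $\frac1\ell\sum_q\|\Delta_{p,q}-\Delta_{p',q}\|_{p,q}$. Choose a maximal set of *representatives* whose pairwise distances exceed $\gamma/2$. Every agent $p$ has a representative $p^\circ$ in her cluster at distance at most $\gamma/2$.

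By (8) and Markov's inequality, each representative $p$ satisfies $\frac1\ell\sum_q\|\Delta^\omega_{p,q}-\Delta_{p,q}\|_{p,q}\leqslant\gamma/4$ with probability at least $1/2$. So some $\omega$ achieves this for at least half of the representatives of the cluster. These agents have distinct signal sequences on $\omega$, since two with the same sequence would be at distance at most $\gamma/2$. Hence there are at most $2K_0n^{2T}$ representatives in all.

Put $N=\lceil64\ln(4K_0n^{2T})/\gamma^2\rceil$. If $\ell<N$, use singleton clusters and the exact Delta matrices. Otherwise, split $P$ into $N$ groups of size at most $2\ell/N$, and draw an independent questionnaire for each group. Let $\omega(q)$ be the questionnaire of the group of $q$. For a representative $p$, the error

$$\frac1\ell\sum_q\|\Delta^{\omega(q)}_{p,q}-\Delta_{p,q}\|_{p,q}$$

is a sum of $N$ independent terms in $[0,4/N]$, and its mean is at most $\gamma/8$. By Hoeffding's inequality, it exceeds $\gamma/2$ with probability at most $e^{-\gamma^2N/64}$. By a union bound, we can fix the questionnaires so that the error is at most $\gamma/2$ for every representative.

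Label each agent $q$ with her representative, her group, and her signals on $\omega(q)$. Set $\hat\Delta_{p,q}=\Delta^{\omega(q)}_{p^\circ,q}$, which depends only on the labels of $p$ and $q$. The triangle inequality gives the required error. There are at most $2K_0Nn^{4T}\leqslant K_0^2\,n^{O(T)}$ labels. □

*Proof of the upper bound in Theorem 4.1.* Apply Lemma 4.2 to the trivial clustering, with all $2^{n^2}$ matrices and $\gamma=\eta/8$. Let $S^1_{p,q}$ maximize $\langle\hat\Delta_{p,q},S\rangle$. A maximizer for $\hat\Delta_{p,q}$ is within $2\|\Delta_{p,q}-\hat\Delta_{p,q}\|_{p,q}$ of optimal for $\Delta_{p,q}$. So every agent has loss at most $2\gamma\ell/(\ell-1)\leqslant\eta/2$ under $S^1$.

Apply the lemma again to the resulting clustering, with $\gamma=\varepsilon/8$ and the families

$$\big\{(i,j)\mapsto S^1_{p,q}(f(i),g(j))\ :\ f,g:[n]\to[n]\big\},$$

which have at most $n^{2n}$ members. Let $S_{p,q}$ be a member that maximizes the inner product with the new estimate. As before, replacing the matrices $S_{p,q}$ by any other members of their families raises the truthful payment of $p$ by at most $\varepsilon/2$.

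A deterministic strategy profile has exactly the effect of such a replacement. Since $u_p$ is affine in each agent's strategy, its maximum is attained at a deterministic profile. So the gain is at most $\varepsilon/2$. Each family also contains $S^1_{p,q}$, so the loss is at most $\eta/2+\varepsilon/2\leqslant\eta$. The two applications use $B=n^2$ and $B=2n\ln n$, which gives the stated number of clusters. □

### 4.2 The Lower Bound

Both terms of the lower bound use the following construction. Fix integers $k\geqslant1$, $M\geqslant2$ and $L\geqslant1$, and put $T=ML$. A tester is described by an array $a\in\{\pm1\}^{k\times T}$. A grader is described by a *balanced* array $b\in\mathbb Z_M^{k\times T}$, in which each residue appears $L$ times in each row.

A *hash task* is a uniform triple $(i,t,e)\in[k]\times[T]\times\{0,1\}$. On this task, the tester observes $(i,(-1)^ea_{it})$, and the grader observes $b_{it}+e\in\mathbb Z_M$. For $s=\pm1$, we have $\mathbf 1[(-1)^ea_{it}=s]=\frac12(1+s(-1)^ea_{it})$. So the pair of signals $((i,s),j)$ has probability $\frac1{2kM}+sz_{ij}$, where

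$$z_{ij}=\frac1{4kT}\sum_ta_{it}\big(\mathbf 1[b_{it}=j]-\mathbf 1[b_{it}=j-1]\big).$$

Both marginals are uniform, and the Delta matrix has entries $sz_{ij}$.

The population has one tester for each $a$ and equally many graders for each $b$. We take enough graders that testers form at most a $1/(512\sqrt L)$ fraction of any tester's peers. Fix a clustering. Below, expectations are over a uniform tester $p$ and an independent uniform grader $q$.

Given $b$, the sum in $z_{ij}$ consists of $2L$ independent signs. By Khintchine's inequality with the constant $1/\sqrt2$ [Szarek 1976], its expected absolute value is at least $\sqrt L$. Hence

$$\mathrm E|z_{ij}|\geqslant\mu\quad\text{and}\quad\mathrm Ez_{ij}^2=2\mu^2,\qquad\text{where }\mu=\frac1{4kM\sqrt L}.\tag{9}$$

The next lemma says that a small number of clusters reveals little about the signs of the $z_{ij}$.

**Lemma 4.3.** *Let $L$ exceed a suitable constant, and suppose that there are at most $K$ clusters, where $\ln K\leqslant kT\ln M/256$. If each $\sigma_{ij}\in[-1,1]$ depends only on $p$ and $G(q)$, then*

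$$\mathrm E\sum_{i,j}z_{ij}\sigma_{ij}\leqslant\frac1{16\sqrt L}.$$

*Proof.* Let $\psi_{it}$ be the conditional distribution of $b_{it}$ given $G(q)$, and let $U$ be uniform on $\mathbb Z_M$. Strings in $\mathbb Z_M^T$ have at most $(T+1)^M$ possible histograms, and the balanced histogram is the most common. So the entropy of $b$ satisfies $H(b)\geqslant kT\ln M-kM\ln(T+1)$. By subadditivity of entropy,

$$\sum_{i,t}\mathrm E\,\mathrm{KL}(\psi_{it}\|U)\leqslant kT\ln M-H(b\mid G(q))\leqslant\ln K+kM\ln(T+1)\leqslant\frac{kT\ln M}{128}.$$

The last step uses $\ln(ML+1)\leqslant(1+\log_2(L+1))\ln M\leqslant L\ln M/256$, which holds for large $L$.

For $0\leqslant x\leqslant M$, Taylor's formula gives

$$x\ln x-x+1=(x-1)^2\int_0^1\frac{1-y}{1+y(x-1)}\,dy\geqslant(x-1)^2\,\frac{\ln M}{2(M-1)}.$$

For the inequality, replace $x$ by $M$ in the integral and apply Chebyshev's integral inequality to the two decreasing factors. Averaging over $x=M\psi(j)$ shows that $\mathrm{KL}(\psi\|U)\geqslant\frac12\ln M\cdot\|\psi-U\|_2^2$ for every distribution $\psi$. Thus

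$$\sum_{i,t}\mathrm E\|\psi_{it}-U\|_2^2\leqslant kT/64.$$

Now let

$$\bar z_{ij}=\mathrm E[z_{ij}\mid p,G(q)]=\frac1{4kT}\sum_ta_{it}\big(\psi_{it}(j)-\psi_{it}(j-1)\big).$$

The signs $a_{it}$ are independent of each other and of $G(q)$. Therefore

$$\sum_{i,j}\mathrm E\bar z_{ij}^2\leqslant\frac4{(4kT)^2}\sum_{i,t}\mathrm E\|\psi_{it}-U\|_2^2\leqslant\frac1{256kT}.$$

By Cauchy-Schwarz, $\mathrm E\sum z_{ij}\sigma_{ij}\leqslant\sum\mathrm E|\bar z_{ij}|\leqslant\sqrt{kM/(256kT)}=1/(16\sqrt L)$. □

*Proof of the lower bound in Theorem 4.1.* It suffices to prove the bound for each of the two terms. In each case, we take an $(\varepsilon,\eta)$-faithful $K$-cluster mechanism, assume that $\ln K\leqslant kML\ln M/256$, and derive a contradiction. Taking $\eta_0$ small makes $L$ as large as needed.

*The first term.* Let $k=\lfloor n/2\rfloor$, $M=n$ and $L=\lfloor1/(200\eta^2)\rfloor$, and let every task be a hash task. Put

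$$\sigma_{ij}=S_{p,q}((i,+1),j)-S_{p,q}((i,-1),j).\tag{10}$$

The truthful term of grader $q$ is $\sum z_{ij}\sigma_{ij}$, while the CA term is $\sum|z_{ij}|$. Graders form at least half of the peers, and the other peers contribute nonnegatively to the loss. By (9) and Lemma 4.3,

$$\mathrm E\,\mathrm{loss}_p\geqslant\frac12\Big(\frac14-\frac1{16}\Big)\frac1{\sqrt L}>\eta.$$

This contradiction shows that $\ln K=\Omega(n^2\ln n/\eta^2)$.

*The second term.* Here we add *anchor* signals. A mechanism with small loss must score the anchors nearly correctly, and the graders can then use them to exploit the errors on the other signals. Let

$$k=\max\{1,\lfloor\log_2n\rfloor-1\},\qquad M=n-2^k+1,\qquad L=\lfloor(300\varepsilon)^{-2}\rfloor.$$

Then $2k\leqslant n$ and $M>n/2$, so $kML\ln M=\Omega(n\ln^2n/\varepsilon^2)$. The $n$ signals of a grader are the anchors $h\in\{\pm1\}^k$ and the nonzero residues in $\mathbb Z_M$. There are two equally likely kinds of task.

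- On an *anchor task*, a pair $(i,h)$ is drawn uniformly. All testers observe $(i,h_i)$, and all graders observe $h$.
- On a hash task, signals are as before, except that a grader observes a uniformly random anchor in place of the residue $0$.

A tester's signal is uniform on both kinds of task. So her Delta matrix with a grader is the average of the Delta matrices of the two kinds. On anchor tasks, the entry for $((i,s),h)$ is $sh_i/(2k\cdot2^k)$.

Define $\sigma_{ih}$ for anchors $h$, and $\sigma_{ij}$ for residues $j\ne0$, as in (10). Put

$$\sigma_{i0}=2^{-k}\sum_h\sigma_{ih},\qquad\kappa_i=2^{-k}\sum_hh_i\sigma_{ih}.$$

Both lie in $[-1,1]$. The truthful term of grader $q$ is

$$\frac1{4k}\sum_i\kappa_i+\frac12\sum_i\sum_{j\in\mathbb Z_M}z_{ij}\sigma_{ij}.\tag{11}$$

The choice $\sigma_{ih}=h_i$, with $\sigma_{ij}=0$ for $j\ne0$, makes this equal to $1/4$. So the CA term is at least $1/4$. Put $\rho=\mathrm E\,\frac1k\sum_i(1-\kappa_i)$. The loss per grader is at most $2\eta$ on average, so Lemma 4.3 gives $\rho/4-1/(32\sqrt L)\leqslant2\eta$. For small $\eta_0$, this implies $\rho\leqslant1/256$.

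For a tester $p$, consider the following profile, indexed by $\xi\in\{\pm1\}^k$. Products of sign vectors are taken coordinatewise.

- Agent $p$ reports $(i,\xi_is)$ on signal $(i,s)$. The other testers are truthful.
- Each grader reports $\xi h$ on anchor $h$.
- On residue $j\ne0$, each grader reports the anchor $\xi h^j$. Here $h^j_i=1$ if her value of $z_{ij}$ with $p$ is nonnegative, and $h^j_i=-1$ otherwise.

Average over a uniform $\xi$. The first sum in (11) is unchanged, because $\xi h$ is uniform and the tester reports its $i$th coordinate. In the second sum, the term for $j=0$ becomes $z_{i0}\xi_i\sigma_{i0}$, which has mean zero. The term for $j\ne0$ becomes

$$z_{ij}\,\xi_i\,\sigma_{i,\xi h^j}=|z_{ij}|\,(\xi h^j)_i\,\sigma_{i,\xi h^j},$$

which has mean $|z_{ij}|\kappa_i$. So the average increase in (11) is

$$\frac12\,\mathrm E\Big[\sum_{i,\,j\ne0}|z_{ij}|-\sum_{i,\,j\ne0}|z_{ij}|(1-\kappa_i)-\sum_{i,j}z_{ij}\sigma_{ij}\Big].$$

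By (9), the first sum has mean at least $k(M-1)\mu\geqslant1/(8\sqrt L)$. By Cauchy-Schwarz and $(1-\kappa_i)^2\leqslant2(1-\kappa_i)$, the second has mean at most

$$\sqrt{2kM\mu^2}\cdot\sqrt{2kM\rho}=\frac{\sqrt\rho}{2\sqrt L}\leqslant\frac1{32\sqrt L}.$$

By Lemma 4.3, the third has mean at most $1/(16\sqrt L)$. The average increase is therefore at least $1/(64\sqrt L)$.

The term of each tester peer in Equation (1) falls by at most $2$. Also, $\mathrm{gain}_p$ is at least the average over $\xi$ of the increase in $u_p$. Hence

$$\mathrm E\,\mathrm{gain}_p\geqslant\frac12\cdot\frac1{64\sqrt L}-\frac2{512\sqrt L}=\frac1{256\sqrt L}>\varepsilon.$$

This contradiction shows that $\ln K=\Omega(n\ln^2n/\varepsilon^2)$. Letting $\varepsilon\to0$ gives $K_n(0,\eta)=\infty$. □

## 5 CONCLUSION

For scoring-matrix mechanisms with uniform peers, we have determined how the worst-case number of clusters depends on the gain from misreports and the loss in payment. Under the Dawid-Skene model, CAHU with a suitable clustering attains the optimal rate when the two tolerances are equal, and its cautious variant attains the optimal rate for exact truthfulness. Without a model, and with at least three signals, the number of clusters is exponential in the tolerances but independent of the size of the population.

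Several questions remain. Our Dawid-Skene clustering comes from a topological argument. Can it be computed in polynomial time, and how many reports are needed to learn one that is as good? What is the trade-off for binary signals with no assumption, where there is no room for both anchors and other signals? Finally, the determinant mechanism uses $2n$ shared tasks and no clusters, while the mechanisms here use one shared task and many clusters. It would be useful to know how each additional shared task reduces the number of clusters needed.
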